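# A Short Convergence Proof for a Constraint-reduced Algorithm for Semidefinite Optimization using HKM and AHO Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the two convergence theorems for Park's constraint-reduced *predictor-corrector* method for semidefinite programming. For a problem with linearly independent constraints that satisfies the Slater condition, and for a starting point that dominates a solution, the method needs $O(n\ln(\epsilon_0/\epsilon))$ iterations. If the solution is also nondegenerate in the sense of Kojima, Shida and Shindoh, the convergence has Q-order at least 1.5. The local proof follows a single quantity, the Euclidean distance to the solution. It needs no optimal partition, no blockwise estimates of matrix square roots, and no auxiliary minimization problem.

**Keywords:** Semidefinite programming, Interior point methods, Constraint reduction, Error bound, Superlinear convergence.

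**AMS Classification:** 90C22, 65K05, 90C51

## 1 Introduction

A constraint-reduced interior point method (IPM) for semidefinite programming (SDP) saves work by leaving some diagonal blocks out of the Schur complement matrix. Park [1] proposed such a method with one HKM predictor step and one AHO corrector step per iteration. He proved polynomial global convergence [1, Theorem 4.1] and, under strict complementarity and nondegeneracy, convergence with Q-order at least 1.5 [1, Theorem 5.1]. We reprove both theorems for the same algorithm and the same range of parameters.

The method without constraint reduction, and its order 1.5, are due to Potra and Sheng [2], whose local analysis is the model for [1]. Ji et al. [3] extended the sufficient condition for superlinear convergence of [4] to the Monteiro–Zhang directions, and obtained order 1.5 for correctors with well-conditioned scaling matrices. Alizadeh et al. [5] and Kojima et al. [6] studied the local behavior of the AHO direction. Constraint reduction for SDP goes back to Park and O'Leary [7], and a variant with repeated corrector steps is in [8]. More recent superlinear convergence results concern other algorithms: Sim [9] treats feasibility problems, and Mohammad-Nezhad et al. [10] treat a higher-order method.

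The local proof in [1] works in an eigenbasis of the solution. It bounds the corrector direction by a subsequence argument and then passes through the optimal value $\eta_k$ of an auxiliary minimization problem. It imports four results, which we list with the numbers quoted in [1]:

- blockwise estimates of $X^{\pm1/2}$ and $Z^{\pm1/2}$ [2, Lemma 3.5];
- a nonsingularity lemma [6, Lemma 6.3];
- a bound on $\eta_k$ [11, Theorem 6.1];
- a bound on the step length in terms of $\eta_k$ [8, Lemma 4.6].

The global proof in [1] takes its step length bound from four lemmas and a theorem of [7].

Our local proof keeps only the nonsingularity lemma, which we derive from a trace identity. Let $\tau$ be the path parameter. The predicted point is within $O(\sqrt\tau)$ of the solution. The AHO corrector is a Newton step and squares this error, up to terms of size $O(\tau)$. At distance $O(\tau)$, the next predictor direction is so close to the displacement to the solution that its step length is $1-O(\sqrt\tau)$. The last assertion comes from a comparison inequality (Lemma 4.4), and the same inequality gives the polynomial bound. Apart from elementary linear algebra, the only fact we take as known is that the Slater condition yields a primal-dual solution.

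Several ingredients are not ours. Lemmas 4.1 and 4.2 are condensed forms of estimates of Monteiro [12, 13] and of [1, 2, 7]. Lemma 4.3 and the shift used in Theorem 4.1 are standard for infeasible methods [4, 14]. The view of the AHO step as a Newton step with nonsingular Jacobian comes from [5, 6], and square-root error bounds are familiar from Sturm [15]. Comparing the predictor with the displacement to a complementary point is the idea behind $\eta_k$ in [4]. Our contribution is the direct route through the distance to the solution, which makes the other three imported results unnecessary.

Sect. 2 and Sect. 3 recall the directions and the algorithm. Sect. 4 contains the global proof and Sect. 5 the local proof. Sect. 6 concludes.

| Symbol | Meaning |
|---|---|
| $\mathcal S^n$ | Symmetric $n\times n$ matrices |
| $X\succeq0$, $X\succ0$ | Positive semidefinite, positive definite |
| $A\bullet B$ | $\operatorname{tr}(AB^T)$ |
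| $\operatorname{symm}K$, $\operatorname{skew}K$ | $\frac12(K+K^T)$, $\frac12(K-K^T)$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | 2-norm, Frobenius norm |
| $G^k=O(t_k)$ | $\lVert G^k\rVert\le ct_k$ with $c$ independent of $k$ |

Table 1: Notation.

## 2 Constraint-reduced Directions

Let $C,A_1,\dots,A_m\in\mathcal S^n$ share a block diagonal structure, and write $\mathcal AX=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^Ty=\sum_iy_iA_i$. The $A_i$ are linearly independent, as is implicit in [1], where the Schur complement matrix must have full rank. The problems are

$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ \mathcal A^Ty+Z=C,\ Z\succeq0\}.$$

The variables $X,Z$ range over a space $\mathcal S$, which may be either $\mathcal S^n$ or its subspace of block diagonal matrices. The iterates and the proofs are the same for both choices.

**Assumption 1** (Slater condition). *Both problems are strictly feasible.*

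We use this only to obtain a *solution* $(X^*,y^*,Z^*)$, that is, a feasible point with $X^*Z^*=0$. Define

$$\mathcal G_0:=\{(U,W)\in\mathcal S\times\mathcal S:\ \mathcal AU=0,\ W\in\operatorname{range}\mathcal A^T\}.$$

Every $(U,W)\in\mathcal G_0$ satisfies $U\bullet W=0$.

Fix block diagonal $X,Z\succ0$, a target $\mu\ge0$, and right-hand sides $r_p$, $R_d$. For the HKM direction, put $P=Z^{1/2}$ and

$$\mathcal EU=UZ,\qquad \mathcal FW=XW,\qquad R_c=\mu I-XZ.$$

For the AHO direction, put $P=I$, replace these three expressions by their symmetric parts, and let $\mathcal E,\mathcal F$ act on symmetric matrices. In both cases $\mathcal E$ is invertible.

Let $\Pi$ keep a chosen set of *active* blocks and set the others to zero, and let $\widehat M=\mathcal A\Pi\mathcal E^{-1}\mathcal F\mathcal A^T$. In operator form, the direction of [1, (14)–(17)] is

$$\begin{aligned}
\widehat M\Delta y&=r_p+\mathcal A\mathcal E^{-1}(\mathcal FR_d-R_c),\\
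\Delta Z&=R_d-\mathcal A^T\Delta y,\\
\Delta X&=\operatorname{symm}\big(\Pi\mathcal E^{-1}\mathcal F\mathcal A^T\Delta y-\mathcal E^{-1}(\mathcal FR_d-R_c)\big),\\
\Delta X_\epsilon&=(\mathrm{id}-\Pi)\,\mathcal E^{-1}\mathcal F\mathcal A^T\Delta y.
\end{aligned}\tag{1}$$

The perturbation $\Delta X_\epsilon$ is symmetric for AHO, and it vanishes when all blocks are active.

**Lemma 2.1** (Perturbed Newton equations, as in [1]). *The direction (1) satisfies*

$$\mathcal A\Delta X=r_p,\qquad \mathcal A^T\Delta y+\Delta Z=R_d,\tag{2}$$

$$\operatorname{symm}(PKP^{-1})=0,\quad\text{where } K=XZ+X\Delta Z+(\Delta X+\Delta X_\epsilon)Z-\mu I.\tag{3}$$

*Proof.* Eq. (2) is immediate from (1). If the symmetrization of $\Delta X$ is omitted, (1) gives $\mathcal E(\Delta X+\Delta X_\epsilon)+\mathcal F\Delta Z=R_c$, which implies (3). For AHO the symmetrization changes nothing. For HKM, (3) involves $\Delta X$ only through $\operatorname{symm}(Z^{1/2}\Delta XZ^{1/2})$, which is unchanged. □

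## 3 Algorithm

Choose $\alpha,\beta>0$ such that

$$\sqrt2\beta g+\tfrac12g^2\le\alpha<\beta<g<1,\qquad g:=\frac{\beta}{1-(1+\sqrt2)\beta}.\tag{4}$$

In particular $\beta<1/(2+\sqrt2)<0.3$. For $t\ge0$ put

$$s(t):=\frac{\beta+t}{1-(1+\sqrt2)\beta},\qquad p(t):=t+\sqrt2\beta s(t)+\tfrac12s(t)^2.$$

The function $p$ is increasing and $p(0)\le\alpha$. Define $\delta^+\ge0$ by $p(\delta^+)=\alpha$. This is the $\delta^+$ of [1], because

$$2\beta^2(p(t)-\alpha)=g^2t^2+2g\beta(g-\beta+1)t-2\beta^2(\alpha-p(0))$$

is the polynomial in [1, (20)].

For $0<\gamma<1$ and $\tau\ge0$, let

$$\mathcal N(\gamma,\tau):=\{(X,Z):\ X,Z\succeq0,\ \|Z^{1/2}XZ^{1/2}-\tau I\|_F\le\gamma\tau\}.$$

Its members are positive definite if $\tau>0$, and satisfy $XZ=0$ if $\tau=0$. For a direction computed at $(X,Z)$ with parameter $\tau>0$, define

$$\delta:=\frac1\tau\|Z^{1/2}\Delta X\Delta ZZ^{-1/2}\|_F,\qquad \delta_\epsilon:=\frac1\tau\|Z^{1/2}\Delta X_\epsilon Z^{1/2}\|_F.$$

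Bars mark the corresponding quantities in the corrector step. Fix $\omega\in(0,\frac12)$ and $C_\epsilon,\overline C_\epsilon>0$.

**Condition 1** (Predictor step). *With $\phi:=\max(\|XZ\|/\sqrt\tau,\sqrt\tau)$,*

$$\delta_\epsilon\le\min\Big(\frac\omega\tau\|Z^{1/2}\Delta XZ^{1/2}\|_F,\ C_\epsilon\phi\Big).$$

**Condition 2** (Corrector step).

$$\overline\delta_\epsilon\le\min\big(\delta^+,\overline C_\epsilon\sqrt{\overline\tau}\big),\qquad \overline\delta_\epsilon<1-(2+\sqrt2)\beta.$$

Two numbers delimit the predictor step length, as in [1, (22)–(23)]. The lower one, $\widehat\theta$, is the root in $(0,1]$ of

$$\delta\theta^2+\delta_\epsilon\theta=(\beta-\alpha)(1-\theta).\tag{5}$$

The upper one, $\breve\theta$, is the largest $t\in[0,1]$ such that $(X+\theta\Delta X,Z+\theta\Delta Z)\in\mathcal N(\beta,(1-\theta)\tau)$ for all $\theta\in[0,t]$.

**Algorithm SDP:Reduced:HKM:AHO** (Park [1]).

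1. Choose $\rho>\max(\|X^*\|,\|Z^*\|)$ and any $y^0$. Set $X^0=Z^0=\rho I$ and $\tau_0=\rho^2$.
2. For $k=0,1,\dots$, until $\tau_k$ is below the tolerance, put $(X,y,Z,\tau)=(X^k,y^k,Z^k,\tau_k)$ and take two steps.

   (a) **Predictor.** Compute the HKM direction with $\mu=0$, $r_p=b-\mathcal AX$ and $R_d=C-Z-\mathcal A^Ty$, activating blocks until $\widehat M$ is nonsingular and Condition 1 holds. Choose $\overline\theta_k\in[\widehat\theta,\breve\theta]$ and set
   $$(\overline X,\overline y,\overline Z)=(X,y,Z)+\overline\theta_k(\Delta X,\Delta y,\Delta Z),\qquad\overline\tau=(1-\overline\theta_k)\tau.$$
   Stop if $\overline\theta_k=1$.

   (b) **Corrector.** Compute the AHO direction at $(\overline X,\overline Z)$ with $\mu=\overline\tau$, $r_p=0$ and $R_d=0$, activating blocks until $\widehat M$ is nonsingular and Condition 2 holds. The next iterate is
   $$(X^+,y^+,Z^+)=(\overline X,\overline y,\overline Z)+(\Delta\overline X,\Delta\overline y,\Delta\overline Z),\qquad\tau_{k+1}=\overline\tau.$$

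Park activates the blocks in a particular order. The analysis below holds for any order.

## 4 Polynomial Global Convergence

We will repeatedly use the identity

$$\operatorname{tr}(K^2)=\|\operatorname{symm}K\|_F^2-\|\operatorname{skew}K\|_F^2,\tag{6}$$

whose left side is invariant under similarity. At a point $(X,Z)\in\mathcal N(\beta,\tau)$ with $\tau>0$, we scale primal matrices, dual matrices and products by

$$U_x:=\frac1\tau Z^{1/2}UZ^{1/2},\qquad W_z:=Z^{-1/2}WZ^{-1/2},\qquad [K]:=\frac1\tau Z^{1/2}KZ^{-1/2}.$$

We also put $V:=X_x$ and $|(U,W)|:=(\|U_x\|_F^2+\|W_z\|_F^2)^{1/2}$. Then $[UW]=U_xW_z$, $\|V-I\|_F\le\beta$, and

$$\delta=\|[\Delta X\Delta Z]\|_F\le\tfrac12|(\Delta X,\Delta Z)|^2,\qquad\delta_\epsilon=\|[\Delta X_\epsilon Z]\|_F.\tag{7}$$

**Lemma 4.1** (Linear system; similar to [13] and [2]). *Let $(X,Z)\in\mathcal N(\beta,\tau)$ with $\tau>0$, let $(U,W)\in\mathcal G_0$, and let $K=XW+UZ-H$ satisfy $\operatorname{symm}(PKP^{-1})=0$. Suppose that $P=Z^{1/2}$, or that $P=I$ and $[H]$ is symmetric. Then*

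$$\|\operatorname{symm}[K]\|_F\le\beta\,|(U,W)|,\qquad(1-\sqrt2\beta)\,|(U,W)|\le\|[H]\|_F.$$

*Proof.* Put $G=(V-I)W_z$. Then $\|G\|_F\le\beta|(U,W)|$ and $[K]=U_x+W_z+G-[H]$. We claim that

$$\|\operatorname{symm}[K]\|_F\le\|\operatorname{skew}G\|_F.$$

If $P=Z^{1/2}$, the left side is zero. If $P=I$, then $K$ is skew-symmetric, so $\operatorname{tr}([K]^2)\le0$, and the claim follows from (6) because $\operatorname{skew}[K]=\operatorname{skew}G$. This proves the first inequality. Since $U_x\bullet W_z=0$, taking symmetric parts gives

$$|(U,W)|=\|U_x+W_z\|_F\le\|[H]\|_F+\|\operatorname{skew}G\|_F+\|\operatorname{symm}G\|_F\le\|[H]\|_F+\sqrt2\|G\|_F,$$

which proves the second. □

It follows that the search for active blocks succeeds at every such point. Indeed, suppose that all blocks are active and $\widehat M\Delta y=0$. Then (1) with $r_p,R_d,R_c$ set to zero yields a pair $(\Delta X,\Delta Z)$ to which Lemma 4.1 applies with $H=0$. Hence $\mathcal A^T\Delta y=0$ and $\Delta y=0$. So $\widehat M$ is nonsingular, and Conditions 1 and 2 hold because the perturbation is zero.

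**Lemma 4.2** (Both steps). *Let $(X,Z)\in\mathcal N(\alpha,\tau)$ with $\tau>0$. Then $\widehat\theta\le\breve\theta$. If $\overline\theta_k<1$, then $(X^+,Z^+)\in\mathcal N(\alpha,\overline\tau)$.*

*Proof.* Consider either step, written without bars, from a point $(X,Z)\in\mathcal N(\gamma,\tau)$. For $\theta\in[0,1]$ put $X_\theta=X+\theta\Delta X$, $Z_\theta=Z+\theta\Delta Z$ and $\tau_\theta=(1-\theta)\tau+\theta\mu$. With $K$ as in (3),

$$B:=X_\theta Z_\theta-\tau_\theta I=(1-\theta)(XZ-\tau I)+\theta(K-\Delta X_\epsilon Z)+\theta^2\Delta X\Delta Z.$$

As long as $Z_\theta\succeq0$, we have $\|Z_\theta^{1/2}X_\theta Z_\theta^{1/2}-\tau_\theta I\|_F^2=\operatorname{tr}(B^2)\le\tau^2\|\operatorname{symm}[B]\|_F^2$ by (6). Therefore

$$\|Z_\theta^{1/2}X_\theta Z_\theta^{1/2}-\tau_\theta I\|_F\le\tau\Big((1-\theta)\gamma+\theta\big(\|\operatorname{symm}[K]\|_F+\delta_\epsilon\big)+\theta^2\delta\Big).\tag{8}$$

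At a first $\theta$ where $X_\theta$ or $Z_\theta$ is singular, the left side is at least $\tau_\theta$. So both matrices remain positive definite while the right side remains below $\tau_\theta$.

In the predictor step, $\gamma=\alpha$, $\mu=0$ and $\operatorname{symm}[K]=0$. By (5), the right side of (8) is at most $\beta\tau_\theta$ for $\theta\le\widehat\theta$. Hence $\widehat\theta\le\breve\theta$; if $\widehat\theta=1$, the endpoint is covered by continuity.

In the corrector step, $\gamma=\beta$ and $\mu=\tau=\tau_\theta$. Take $H=\tau I-XZ-\Delta X_\epsilon Z$. Then $[H]=I-V-(\Delta X_\epsilon)_x$ is symmetric and $\|[H]\|_F\le\beta+\delta_\epsilon$, so Lemma 4.1 gives $|(\Delta X,\Delta Z)|\le s(\delta_\epsilon)$. By Lemma 4.1, (7) and Condition 2,

$$\|\operatorname{symm}[K]\|_F+\delta_\epsilon+\delta\le p(\delta_\epsilon)\le\alpha.$$

The right side of (8) is thus at most $((1-\theta)\beta+\theta\alpha)\tau<\tau$ on $[0,1]$. Take $\theta=1$. □

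By induction, the algorithm is well defined. By (2), the predictor multiplies both residuals and $\tau$ by $1-\overline\theta_k$, and the corrector changes none of them. In particular, if $\overline\theta_k=1$, the algorithm stops at a solution.

By a *generated point* we mean an iterate or a predicted point $(X,Z)$ whose parameter $\tau$ is positive. It lies in $\mathcal N(\beta,\tau)$, and its residuals are $\psi:=\tau/\rho^2\le1$ times the initial ones. Hence

$$(X-X^*,\,Z-Z^*)-\psi\,(\rho I-X^*,\,\rho I-Z^*)\in\mathcal G_0.\tag{9}$$

**Lemma 4.3** (Size of generated points). *Every generated point satisfies*

$$\operatorname{tr}(X+Z)\le4n\rho,\qquad X\bullet Z^*+X^*\bullet Z\le4n\tau,\qquad\tau Z^{-1}\preceq2X.$$

*Proof.* Put $X'=(1-\psi)X^*+\psi\rho I$ and $Z'=(1-\psi)Z^*+\psi\rho I$. Then

$$X'\bullet Z'=\psi^2n\rho^2+\psi(1-\psi)\rho\operatorname{tr}(X^*+Z^*)\le2n\tau,\qquad X\bullet Z=\tau\operatorname{tr}V\le2n\tau.$$

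By (9), $(X-X')\bullet(Z-Z')=0$, so $X\bullet Z'+X'\bullet Z\le4n\tau$. The first claim now follows from $X',Z'\succeq(\tau/\rho)I$, and the second from $X'\succeq X^*$ and $Z'\succeq Z^*$. The third restates $V\succeq\frac12I$. □

The next inequality is used once in each of the two theorems.

**Lemma 4.4** (Comparison for the predictor). *If $(R,S)-(X-X^*,Z-Z^*)\in\mathcal G_0$, the predictor direction at the iterate $(X,Z)$ satisfies*

$$(1-\sqrt2\beta)\,|(\Delta X+R,\ \Delta Z+S)|\le\|[XS+RZ-XZ]\|_F+\delta_\epsilon.$$

*Proof.* By (2), the full predictor step satisfies the linear constraints, so $(\Delta X+R,\Delta Z+S)\in\mathcal G_0$. By (3), Lemma 4.1 applies to this pair with $P=Z^{1/2}$ and $H=XS+RZ-XZ-\Delta X_\epsilon Z$. □

**Theorem 4.1** (Polynomial global convergence). *Let Assumption 1 hold, let the $A_i$ be linearly independent, and let $\rho>\max(\|X^*\|,\|Z^*\|)$ for some solution. Then the algorithm is well defined. With $\psi_k=\prod_{j<k}(1-\overline\theta_j)$, its iterates and their residuals satisfy*

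$$(X^k,Z^k)\in\mathcal N(\alpha,\tau_k),\qquad(\overline X^k,\overline Z^k)\in\mathcal N(\beta,(1-\overline\theta_k)\tau_k),$$

$$(r_p^k,R_d^k,\tau_k)=\psi_k\,(r_p^0,R_d^0,\tau_0),\qquad n(1-\alpha)\tau_k\le X^k\bullet Z^k\le n(1+\alpha)\tau_k.$$

*Moreover,*

$$\overline\theta_k\ge\frac{\beta-\alpha}{324\,n}.$$

*Hence $\max(X^k\bullet Z^k,\|r_p^k\|,\|R_d^k\|_F)$ falls from its initial value $\epsilon_0$ to at most $\epsilon<\epsilon_0$ within $\lceil\frac{324n}{\beta-\alpha}\ln(2\epsilon_0/\epsilon)\rceil$ iterations.*

*Proof.* The bounds on $X\bullet Z=\tau\operatorname{tr}V$ follow from $\|V-I\|\le\alpha$. Only the step length bound remains to be proved.

By (9), we may take $(R,S)=\psi(\rho I-X^*,\rho I-Z^*)$ in Lemma 4.4. Since $0\preceq R,S\preceq(\tau/\rho)I$, Lemma 4.3 gives

$$0\preceq R_x\preceq Z/\rho,\qquad0\preceq S_z\preceq2X/\rho,\qquad\|R_x\|_F+\|S_z\|_F\le8n.$$

As $\|V\|\le2$, the matrix $[XS+RZ-XZ]=VS_z+R_x-V$ has Frobenius norm at most $18n$. Put $d=|(\Delta X,\Delta Z)|$. Condition 1 gives $\delta_\epsilon\le d/2$, and $1-\sqrt2\beta>0.57$. So Lemma 4.4 yields

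$$0.57\,(d-8n)\le18n+d/2,\qquad\text{hence}\qquad d\le323n.$$

Put $u=\widehat\theta d$. By (5) and (7), $(\beta-\alpha)(1-\widehat\theta)\le\min\big(1,\frac12(u^2+u)\big)\le u$. Therefore $\beta-\alpha\le\widehat\theta(d+1)\le324n\,\overline\theta_k$. □

## 5 Superlinear Local Convergence

We now run the algorithm with tolerance zero and suppose that it does not stop, so that $\tau_k\to0$ by Theorem 4.1. We follow the error

$$e(X,Z):=\|X-X^*\|_F+\|Z-Z^*\|_F.$$

Lemma 5.1 gives an error bound. Lemma 5.2 applies it before and after the corrector step, and Theorem 5.1 inserts the result into Lemma 4.4.

**Assumption 2** (Nondegeneracy; [1, Assumption 3]). *The only pair $(U,W)\in\mathcal G_0$ with $X^*W+UZ^*=0$ is $(0,0)$.*

A solution with this property is unique, so it is the one used to choose $\rho$. Indeed, for any solution $(X',y',Z')$, the pair $(X'-X^*,Z'-Z^*)$ lies in $\mathcal G_0$. Orthogonality gives $X'\bullet Z^*+X^*\bullet Z'=0$, so $X'Z^*=X^*Z'=0$, and the pair is zero by Assumption 2.

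Park also assumes strict complementarity, which we will not use. This is no gain in generality, since Flegel and Kanzow [16] showed that this form of nondegeneracy implies it.

By Lemma 4.3, the generated points are bounded and

$$Z^{1/2}=O(1),\qquad Z^{-1/2}=O(1/\sqrt\tau).\tag{10}$$

**Lemma 5.1** (Error bound). *Under Assumption 2, there is a constant $c$ such that*

$$e(X,Z)\le c\,\Big(\tau+\big\|\operatorname{symm}\big(X'(Z-Z^*)+(X-X^*)Z'\big)\big\|_F\Big)$$

*for every generated point $(X,Z)$ with parameter $\tau$, and every $(X',Z')$ in a fixed neighborhood of $(X^*,Z^*)$.*

*Proof.* Let $(U,W)\in\mathcal G_0$ and $K=X^*W+UZ^*$. Since $Z^*X^*=0$, the cross terms in $\operatorname{tr}(K^2)$ vanish, and

$$\operatorname{tr}(K^2)=\|(X^*)^{1/2}W(X^*)^{1/2}\|_F^2+\|(Z^*)^{1/2}U(Z^*)^{1/2}\|_F^2\ge0.$$

By (6), $\operatorname{symm}K=0$ forces $K=0$, and hence $(U,W)=(0,0)$. So the linear map $(U,W)\mapsto\operatorname{symm}(X'W+UZ')$ on $\mathcal G_0$ is injective at $(X',Z')=(X^*,Z^*)$. Its least singular value is therefore bounded away from zero for $(X',Z')$ in a small ball around that point. Apply this to the element of $\mathcal G_0$ in (9), which differs from $(X-X^*,Z-Z^*)$ by $O(\tau)$. □

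**Lemma 5.2** (Error before and after the corrector). *Under Assumption 2,*

$$e(\overline X,\overline Z)=O(\sqrt{\overline\tau}),\qquad e(X^+,Z^+)=O(\overline\tau).$$

*Proof.* For $A,B\succeq0$,

$$\|AB\|_F^2\le\|A\|\,\|B\|\,\|A^{1/2}B^{1/2}\|_F^2=\|A\|\,\|B\|\,(A\bullet B).$$

So Lemma 4.3 gives $X^*\overline Z+\overline XZ^*=O(\sqrt{\overline\tau})$. The first claim is now Lemma 5.1 for $(\overline X,\overline Z)$, with $(X',Z')=(X^*,Z^*)$.

In particular $(\overline X,\overline Z)\to(X^*,Z^*)$. For large $k$ we may therefore apply Lemma 5.1 to $(X^+,Z^+)$, with $(X',Z')=(\overline X,\overline Z)$. Since $X^*Z^*=0$, the corrector equation (3) can be written as

$$\operatorname{symm}\big(\overline X(Z^+-Z^*)+(X^+-X^*)\overline Z\big)=\overline\tau I+\operatorname{symm}\big((\overline X-X^*)(\overline Z-Z^*)-\Delta\overline X_\epsilon\overline Z\big).$$

The product of the two errors on the right is $O(\overline\tau)$ by the first claim. By (10) and Condition 2,

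$$\|\Delta\overline X_\epsilon\overline Z\|_F\le\|\overline Z^{-1/2}\|\;\overline\tau\,\overline\delta_\epsilon\;\|\overline Z^{1/2}\|=O(\overline\tau).$$

This proves the second claim. □

**Theorem 5.1** (Superlinear local convergence). *Under the hypotheses of Theorem 4.1 and Assumption 2, the algorithm with tolerance zero either stops at the solution or converges with Q-order at least 1.5:*

$$\tau_{k+1}=O(\tau_k^{3/2}),\qquad e(X^{k+1},Z^{k+1})=O\big(e(X^k,Z^k)^{3/2}\big).$$

*Proof.* Let $(X,Z,\tau)=(X^k,Z^k,\tau_k)$ and $(R,S)=(X-X^*,Z-Z^*)$. By Lemma 5.2, $R,S=O(\tau)$. Hence $XZ=XS+RZ^*=O(\tau)$, so $\phi=O(\sqrt\tau)$, and Condition 1 gives $\delta_\epsilon=O(\sqrt\tau)$. By (10),

$$R_x=O(1),\qquad S_z=O(1),\qquad R_xS_z=[RS]=\frac1\tau Z^{1/2}RSZ^{-1/2}=O(\sqrt\tau).$$

Since $X^*Z^*=0$, we have $XS+RZ-XZ=RS$. Lemma 4.4 therefore gives

$$(\Delta X)_x=-R_x+O(\sqrt\tau),\qquad(\Delta Z)_z=-S_z+O(\sqrt\tau).$$

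Multiplying these, we obtain $\delta=\|R_xS_z\|_F+O(\sqrt\tau)=O(\sqrt\tau)$. By (5),

$$\frac{\tau_{k+1}}{\tau_k}=1-\overline\theta_k\le1-\widehat\theta\le\frac{\delta+\delta_\epsilon}{\beta-\alpha}=O(\sqrt{\tau_k}).$$

Finally, $n(1-\alpha)\tau\le\operatorname{tr}(XS+RZ^*)=O(e(X,Z))$. Together with Lemma 5.2, this shows that $e(X^k,Z^k)$ and $\tau_k$ are within constant factors of each other, and the second estimate follows from the first. □

## 6 Conclusions

Both convergence theorems for Algorithm SDP:Reduced:HKM:AHO follow from one comparison inequality for the predictor direction. Comparison with a multiple of the initial error gives a step length of order at least $1/n$. Under nondegeneracy, comparison with the current error, which the AHO corrector has reduced to $O(\tau)$, gives a step length $1-O(\sqrt\tau)$.

The proof also shows why it yields the exponent 1.5 and not 2. The product of the two errors is $O(\tau^2)$, but the HKM scaling costs a factor $1/\sqrt\tau$, and Condition 1 admits a perturbation of the same resulting size. A quadratic rate by this route would require a better estimate of both terms.
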